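# One Unexcited Direction Can Split the Solution Set of an Inverse Linear–Quadratic Differential Game with State-Dependent Noise into Exponentially Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under persistence of excitation, the costs consistent with equilibrium trajectories of an infinite-horizon linear–quadratic (LQ) differential game with multiplicative noise form a product of convex cones. This paper examines how much of this structure survives without that assumption. For a single player, convexity survives entirely. For two players with scalar inputs and state-dependent noise, we construct games with $n$ states whose demonstrations miss only one direction and whose solution set has at least $2^{n/6-6}$ connected components. Deciding whether such data admit any consistent costs is NP-hard, with numbers encoded in binary. For scalar inputs, no control-dependent noise, and fixed numbers of players and unexcited directions, we prove an upper bound of $2^{O(n)}$ components. If the noise is removed from this class, there are only polynomially many components and consistency is decidable in polynomial time.

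*Keywords:* Differential Games; Inverse Stochastic Differential Games; Persistence of Excitation; Computational Complexity.

## 1 Introduction

Inverse differential games ask which cost functions explain the observed behavior of interacting decision-makers. The answer is rarely unique, so the natural object of study is the set of all consistent costs. Its geometry determines whether a consistent cost can be found efficiently and whether the data confine a cost weight to an interval.

For a single player with a scalar input and no noise, Kalman [9] characterized optimal feedback gains by a frequency inequality. For deterministic LQ games, Inga et al. [8] described the solution set by linear equations, and Huang et al. [7] extended Kalman's criterion. Descriptor games are treated in [10]. Günther et al. [6] recently covered state- and control-dependent noise. They recover the feedback gains from persistently exciting demonstrations and show that the solution set is a Cartesian product of convex cones, one for each player.

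Without persistence of excitation, the gains are known only on the subspace that the demonstrations visit. The remaining gains still matter, because they determine how each player would react to a deviation by another. The closest result for incomplete data is due to Li et al. [11], who show that the costs fitting state observations of a finite-horizon, discrete-time feedback game can form a nonconvex and disconnected set. To our knowledge, neither the number of components nor the computational complexity has been determined when states and controls are observed exactly but excitation is incomplete.

This paper shows that the excitation assumption of [6] cannot be weakened by even one dimension. Its contributions are:

- A convex description of the solution set for one player and any excited subspace (Proposition 1).
- Upper bounds for scalar inputs, no control-dependent noise, and fixed numbers of players and unexcited directions. There are at most $2^{O(n)}$ components. Without noise there are polynomially many, and consistency can be tested in polynomial time (Proposition 2).
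- Two-player games in this class, with one unexcited direction, in which the consistent values of one normalized cost weight trace the sign of a prescribed bounded arithmetic circuit, up to a gap and a tolerance (Theorem 1). This yields $2^{\Omega(n)}$ components and NP-hardness (Corollaries 1 and 2), although only two gain entries are unknown.

The construction uses several known ideas. That strong noise turns linear couplings into jumps between eigenspaces is familiar from quantum measurement [3]. Arithmetic circuits were simulated by semidefinite constraints in [17], and Boolean assignments were encoded in one polynomial variable in [15]. General linear programs with one parameter in the constraint matrix are NP-hard [4], by reduction from [12]. In an inverse game, however, the constraints cannot be chosen freely: they must arise from the equilibrium conditions, and by Proposition 2 those conditions are tractable without noise.

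## 2 Problem Formulation

We use the model of [6]. Let $\omega$ be a scalar Wiener process and let

$$dx=\Big(Ax+\sum_{j=1}^N B_ju_j\Big)dt+\Big(Cx+\sum_{j=1}^N D_ju_j\Big)d\omega,\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$

The players apply $u_i=-K_ix$, which gives $A_{cl}=A-\sum_jB_jK_j$ and $C_{cl}=C-\sum_jD_jK_j$. Let $\mathcal K$ be the set of mean-square stabilizing profiles $K$. Player $i$ minimizes

$$J_i=\mathbb E\int_0^\infty \Big(x^\top Q_ix+\sum_j u_j^\top R_{ij}u_j\Big)dt .$$

The parameters $\theta_i=(Q_i,R_{i1},\dots,R_{iN})$ are *admissible* if $Q_i\succ0$, $R_{ii}\succ0$ and $R_{ij}\succeq0$. A profile $K\in\mathcal K$ is a Nash equilibrium if, from every initial state, no player can lower its cost by another stabilizing linear feedback.

Let $\Theta(K)$ be the set of admissible $\theta=(\theta_1,\dots,\theta_N)$ for which $K$ is a Nash equilibrium. By [6, Lemma 2], an admissible $\theta$ belongs to $\Theta(K)$ if and only if there are $P_i\succ0$ with

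$$\begin{aligned}0&=A_{cl}^\top P_i+P_iA_{cl}+C_{cl}^\top P_iC_{cl}+Q_i+\textstyle\sum_jK_j^\top R_{ij}K_j,\\ R_{ii}K_i&=B_i^\top P_i+D_i^\top P_iC_{cl}.\end{aligned} \tag{2}$$

In particular, $\Theta(K)$ is a product of convex cones.

**Assumption 1.** The system matrices are known. Finitely many state and control trajectories, generated from $x_0$ by a profile $K^\star$, are observed exactly on an interval $[0,T]$ with $T>0$.

**Definition 1.** Let $\mathcal V$ be the span of the observed states, and let $d=n-\dim\mathcal V$ be the number of unexcited directions. The *solution set* is

$$\Theta_{\mathcal V}=\bigcup\big\{\Theta(K): K\in\mathcal K,\ K_i=K_i^\star\text{ on }\mathcal V\text{ for all }i\big\}.$$

The values of the $K_i$ on a complement of $\mathcal V$ are the *hidden gains*. An *instance* consists of the system matrices, $x_0$, $\mathcal V$ and the restriction of $K^\star$ to $\mathcal V$.

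Persistence of excitation [6, Assumption 4] requires $d=0$, in which case $\Theta_{\mathcal V}=\Theta(K^\star)$.

**Problem 1.** For $d\ge1$, determine how many connected components $\Theta_{\mathcal V}$ can have and how hard it is to decide whether $\Theta_{\mathcal V}\neq\varnothing$.

We identify a symmetric matrix $X$ with the quadratic form $X[x]=x^\top Xx$.

## 3 Solution Sets without Persistence of Excitation

We first identify what the demonstrations reveal and settle the single-player case. Next, we derive upper bounds for scalar inputs. We then analyze the equilibrium conditions under strong noise, construct the game, and prove the lower bounds.

### 3.1 Recovery of Strategies and the Single-Player Case

**Lemma 1.** *Almost surely, $\mathcal V$ is the smallest subspace that contains $x_0$ and is invariant under $A_{cl}(K^\star)$ and $C_{cl}(K^\star)$. A profile reproduces the demonstrations if and only if it agrees with $K^\star$ on $\mathcal V$.*

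*Proof.* The state stays in that smallest subspace, so it suffices to show that $\mathcal V$ is invariant. Along a suitable sequence of partitions, almost surely and for all rational $t\le T$,

$$\sum\Delta x\,\Delta\omega\to\int_0^tC_{cl}x\,dt',\qquad \sum C_{cl}x\,\Delta\omega\to\int_0^tC_{cl}x\,d\omega .$$

The first sums lie in $\mathcal V$, so differentiation gives $C_{cl}\mathcal V\subseteq\mathcal V$. Then the second sums lie in $\mathcal V$, and hence so does $\int_0^tA_{cl}x\,dt'$. Thus $A_{cl}\mathcal V\subseteq\mathcal V$. The last statement follows from linearity of the strategies and uniqueness of solutions. ∎

**Proposition 1.** *Let $N=1$ and $K^\star\in\mathcal K$. Let the columns of $E$ be a basis of $\mathcal V$, and define $F,G,U$ by $A_{cl}E=EF$, $C_{cl}E=EG$ and $U=K^\star E$. An admissible pair $(Q,R)$ lies in $\Theta_{\mathcal V}$ if and only if some matrix $Y$ satisfies*

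$$A^\top Y+YF+C^\top YG+QE=0,\qquad RU=B^\top Y+D^\top YG. \tag{3}$$

*Hence $\Theta_{\mathcal V}$ is a convex cone for every $d$.*

*Proof.* (Necessity) The two equations in (2) give $A^\top P+PA_{cl}+C^\top PC_{cl}+Q=0$. Take $Y=PE$.

(Sufficiency) We use a costate, as in methods based on the minimum principle [14]. Trajectories of $K^\star$ in $\mathcal V$ have the form $x=E\xi$, $u=-U\xi$, with $d\xi=F\xi\,dt+G\xi\,d\omega$. Since (1) is stabilizable and $Q,R\succ0$, an optimal stabilizing feedback $\hat K$ exists [1]. Let $(x+\tilde x,u+\tilde u)$ be its trajectory from the same initial state.

By Itô's formula and (3), the process $\xi^\top Y^\top\tilde x$ has drift $-x^\top Q\tilde x-u^\top R\tilde u$. Its expectation is zero at $t=0$ and tends to zero as $t\to\infty$. Therefore

$$J(\hat K)=J(K^\star)+\mathbb E\int_0^\infty\big(Q[\tilde x]+R[\tilde u]\big)dt .$$

Optimality forces $\tilde u=0$, so $\hat K=K^\star$ on $\mathcal V$. ∎

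### 3.2 Equilibrium Certificates and Upper Bounds

**Assumption 2.** From now on, the inputs are scalar, with $B_i=b_i\ne0$ and $K_i=k_i^\top$, and all $D_i$ vanish.

For a player with input vector $b$ and gain $k$, put

$$\mathcal Q(P)=-A_{cl}^\top P-PA_{cl}-C^\top PC-kk^\top .$$

A *certificate* is a matrix $P\succ0$ with $Pb=k$ and $\mathcal Q(P)\succ0$. If $\theta\in\Theta(K)$, then $P_i/R_{ii}$ is a certificate for player $i$ by (2). Conversely, if every player has a certificate $P_i$, then $K\in\mathcal K$ by the Lyapunov criterion [5], and

$$Q_i=\mathcal Q(P_i),\qquad R_{ii}=1,\qquad R_{ij}=0\quad(j\neq i) \tag{4}$$

defines an element of $\Theta(K)$.

**Lemma 2.** *Let $\mathcal U$ be invariant under $A_{cl}$ and $C$, and let $k$ vanish on $\mathcal U$.*

*(a) If $P$ is a certificate, then $\bar P[x]=\min_{u\in\mathcal U}P[x+u]$ is a certificate for the quotient system on $\mathbb R^n/\mathcal U$.*

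*(b) Let $\bar P$ be a certificate for the quotient. Let $P'\succeq0$ satisfy $P'b=0$ and restrict to a strict mean-square Lyapunov function on $\mathcal U$. Then $\bar P+\varepsilon P'$ is a certificate for small $\varepsilon>0$.*

*Proof.* (a) The minimizer $\hat x$ in $x+\mathcal U$ is characterized by $P\hat x\perp\mathcal U$, and $\bar Px=P\hat x$. Thus $\hat b=b$ and $\bar Pb=k$. Since $\bar P[C\hat x]\le P[C\hat x]$, we also have $\mathcal Q(\bar P)[x]\ge\mathcal Q(P)[\hat x]$.

(b) Both $\bar P$ and $\mathcal Q(\bar P)$ are positive semidefinite with kernel $\mathcal U$. Their perturbations are positive definite on $\mathcal U$. ∎

**Proposition 2.** *Let Assumption 2 hold and fix $N$ and $d$.*

*(a) $\Theta_{\mathcal V}$ has at most $2^{O(n)}$ connected components.*

*(b) If $C=0$, it has at most $n^{O(1)}$ components, and its nonemptiness is decidable in polynomial time for rational instances.*

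*Proof.* Let $\mathcal S\subseteq\mathbb R^{Nd}$ be the set of hidden gains $\varphi$ at which every player has a certificate. A certificate can be continued locally in $\varphi$, because $b\neq0$ and its inequalities are strict. Hence $\mathcal S$ is open, and the projection of $\{(\varphi,\theta):\theta\in\Theta(K)\}$ onto $\mathcal S$ has continuous local sections and convex fibers. It follows that $\Theta_{\mathcal V}$ has no more components than $\mathcal S$.

(a) We first show that a certificate can be chosen with $\mathcal Q(P)=e^2I+gg^\top$ and $e\neq0$. Start from any certificate and fix $e\ne0$ with $\Psi=\mathcal Q(P)-e^2I\succ0$. Follow the Riccati flow

$$\dot P=-S,\qquad S=\Xi^\top\Psi\,\Xi,\qquad \Xi=I-bb^\top\Psi/\Psi[b].$$

Here $Sb=0$ and $S=\Psi-\Psi bb^\top\Psi/\Psi[b]$. Differentiation gives

$$\dot S=(A_{cl}\Xi)^\top S+SA_{cl}\Xi+(C\Xi)^\top S\,C\Xi,$$

which preserves $S\succeq0$. Therefore $P$ decreases, $\Psi[b]$ does not decrease, and $\Psi\succeq0$. Stability keeps $P\succ0$. The flow thus exists for all times and converges to a certificate with $S=0$, so that $\Psi=gg^\top$.

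Let $\Delta(\varphi)$ be the determinant of the Lyapunov operator $P\mapsto A_{cl}^\top P+PA_{cl}+C^\top PC$. Eliminating $P$ by Cramer's rule turns $Pb=k$ into equations of degree two in $(e,g)$ and degree at most $n^2+2$ in $\varphi$. Take these equations for all players and add $e_0\Delta\prod_ie_i=1$.

For each coordinate of $\varphi$, introduce its powers with exponents $p,pn,pn^2$, where $1\le p<n$, as new variables defined by quadratic equations. The result is a real algebraic set of bounded degree in $O(n)$ variables. By Milnor's bound [13], it has $2^{O(n)}$ components.

The stabilizing gains are those at which the preimage of $-I$ under the Lyapunov operator is positive semidefinite, or equivalently positive definite. They are therefore open and closed in $\{\Delta\ne0\}$. Hence $\mathcal S$ is the projection of a union of components of the algebraic set.

(b) Let $A_{cl}$ be Hurwitz. Choose coordinates in which $b$ is the last unit vector and the leading $(n-1)\times(n-1)$ block of $A_{cl}$ is Hurwitz. This is possible because that block and the adjacent column form a stabilizable pair. The constraint $Pb=k$ leaves exactly the leading block of $P$ free.

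By the strict Kalman–Yakubovich–Popov lemma [16], which requires no controllability, a certificate exists if and only if $\mathcal Q(P)$ is positive at $b$ and at all vectors $(\mathrm i\nu I-A_{cl})^{-1}b$. With $H(\nu)=k^\top(\mathrm i\nu I-A_{cl})^{-1}b$, this is the strict form of Kalman's criterion:

$$-2k^\top A_{cl}b>(k^\top b)^2,\qquad 2\operatorname{Re}H(\nu)>|H(\nu)|^2\quad\forall\nu\in\mathbb R .$$

Together with the Routh–Hurwitz inequalities, these conditions describe $\mathcal S$ by a formula of polynomial size and degree in $Nd+1$ variables. Cylindrical algebraic decomposition in fixed dimension takes polynomial time and produces polynomially many cells [2]. ∎

### 3.3 Equilibrium Conditions under Strong Noise

Split the state into blocks $0,\dots,M$, and let $\Lambda$ be multiplication by $j$ on block $j$. For $l<j$, let $T_{lj}$ be a linear map from block $j$ to block $l$. Let $J$ have the blocks $J_{lj}=\frac{j-l}{2}T_{lj}$ for $l<j$ and zeros elsewhere. For an arbitrary matrix $F^0$ and $\sigma\ge1$, consider

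$$A_{cl}=F^0+\sigma J-\tfrac12\sigma^2\Lambda^2,\qquad C=\sigma\Lambda. \tag{5}$$

Write $b^{(j)},k^{(j)}$ for the blocks of $b,k$, and define

$$\mathcal Q^\infty_j(P)=-F_{jj}^{0\top}P_{jj}-P_{jj}F^0_{jj}-k^{(j)}k^{(j)\top}-\sum_{l<j}T_{lj}^\top P_{ll}T_{lj}.$$

The next lemma shows that, for large $\sigma$, one scalar input can act as a separate input in every block.

**Lemma 3.** *(a) If $\mathcal Q(P)\succeq0$ and $\rho=1+\|P\|$, then*

$$P_{lj}=O(\rho/\sigma)\ \ (l\ne j),\qquad \mathcal Q(P)=O(\rho),\qquad \mathcal Q(P)_{jj}=\mathcal Q_j^\infty(P)+O(\rho/\sigma).$$

*(b) Let every $b^{(j)}$ be a unit vector, and let $P^0$ be symmetric and block diagonal with $P^0b=k$. Then some symmetric $P=P^0+O(1/\sigma)$ satisfies $Pb=k$ and*

$$\mathcal Q(P)=\operatorname{diag}_j\mathcal Q_j^\infty(P^0)+O(1/\sigma).$$

*The constants are polynomial in the dimension and in the norms of $F^0,J,k$ and, in (b), $P^0$.*

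*Proof.* Write $\mathcal Q=\sigma^2\mathcal D-\sigma\mathcal J+\mathcal R$, where

$$\mathcal D(P)_{lj}=\tfrac12(j-l)^2P_{lj},\quad \mathcal J(P)=J^\top P+PJ,\quad \mathcal R(P)=-F^{0\top}P-PF^0-kk^\top .$$

(a) The diagonal blocks of $\mathcal Q(P)$ are $O(\sigma\rho)$. By semidefiniteness, so are all its blocks, which gives $P_{lj}=O(\rho/\sigma)$ for $l\neq j$. Since $J$ has zero diagonal blocks, the diagonal blocks of $\mathcal Q(P)$ are then $O(\rho)$, and hence $\mathcal Q(P)=O(\rho)$. Its $(l,j)$ block now yields

$$P_{lj}=\frac{P_{ll}T_{lj}}{\sigma(j-l)}+O(\rho/\sigma^2),\qquad l<j .$$

Substitution into the $(j,j)$ block proves the last claim.

(b) For every symmetric $X$ with zero diagonal blocks, there is a symmetric $\mathcal E(X)=O(\|X\|)$ with $\mathcal D(\mathcal E(X))=X$ and $\mathcal E(X)b=0$. Indeed, the first condition fixes the off-diagonal blocks, and the diagonal blocks can be chosen to meet the second.

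Let $P^1=\mathcal E(\mathcal J(P^0))$. Let $P^2$ be the image under $\mathcal E$ of the off-diagonal part of $\mathcal J(P^1)-\mathcal R(P^0)$. For $P=P^0+P^1/\sigma+P^2/\sigma^2$, the terms of order $\sigma$ in $\mathcal Q(P)$ cancel, as do the off-diagonal terms of order one. The remaining diagonal terms are $\mathcal Q_j^\infty(P^0)$, as in (a). ∎

### 3.4 Construction of the Game

**Definition 2.** A *circuit with bound $H\ge1$* is a sequence of polynomials $f_1=f_2=\tau$ and

$$f_j=(\alpha_1f_l+\alpha_2)f_m+\alpha_3f_l+\alpha_4,\qquad 3\le j\le L, \tag{6}$$

with output $f=f_L$. The distinct indices $l,m<j$ and the rational coefficients depend on $j$. We require that $(\alpha_1,\alpha_2)\neq0$, that each $f_j$ with $j<L$ is used later, and that $H$ bounds all coefficients in absolute value and all $|f_j|$ on $[0,1]$.

Any computation by sums, products and rational constants can be put in the form (6) by computing each intermediate result twice and deleting unused steps.

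Fix a circuit and a rational $\delta\in(0,1)$. Put $\Gamma=c_0H^4$ and $\eta=\delta^2\Gamma^{-4L}$, where $c_0\ge20$ is a sufficiently large absolute integer.

**Blocks.** Let $M=L+4$ and $\mathcal W=\mathcal W_0\oplus\dots\oplus\mathcal W_M$ with $\mathcal W_0=\mathbb R^2$. The table lists, for each $j\ge1$, the coordinates of $\mathcal W_j$, a quadratic form $G_j$, and the images of the coordinate vector under the nonzero maps $T_{lj}$.

| $j$ | Coordinates | $G_j$ | Nonzero maps |
|---|---|---|---|
| $1,2$ | $(a,c,v)$ | $2c^2+v^2$ | $T_{0j}:(a/\eta,\ c/3)$ |
| $3,\dots,L$ | $(a,c,v)$ | $0$ | $T_{lj}:(a,v,0)$ and $T_{mj}:(\alpha_1v+\alpha_2a,\ c-\alpha_3v-\alpha_4a,\ 0)$ |
| $L+1$ | $(a,v)$ | $2av$ | $T_{Lj}:\Gamma^L(a,v,0)$ |
| $L+2$ | $v$ | $0$ | $T_{L+1,j}:(v,0)$ |
| $L+3$ | $v$ | $\eta^2v^2$ | $T_{0j}:(v,0)$ |
| $L+4$ | $v$ | $0.18\,\eta v^2$ | $T_{0j}:(0,v/10)$ |

Let $\beta_0=0$, and let $\beta_j$ be the unit vector of the coordinate $v$ for $j\ge1$. The table has the following property.

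**(S)** For each $l\le L+1$, the space $\mathcal W_l$ is spanned by $\beta_l$ and the range of some $T_{lj}$.

For symmetric $2\times2$ matrices, define

$$\Phi(\Omega)=\begin{bmatrix}\Omega_{11}+4&\frac32(\Omega_{12}+12)\\ \frac32(\Omega_{12}+12)&3(\Omega_{22}+36)\end{bmatrix}.$$

By the Schur product theorem, $\Phi$ preserves the semidefinite order. Set

$$\Pi_0=\Phi\Big(\begin{bmatrix}1&1\\1&1\end{bmatrix}\Big),\qquad \Pi_j=G_j+\sum_{l<j}T_{lj}^\top\Pi_lT_{lj},\qquad w_0=\begin{bmatrix}2\\6\end{bmatrix},\qquad w_j=\Pi_j\beta_j\quad(j\ge1).$$

Let $\beta,w\in\mathcal W$ have the blocks $\beta_j,w_j$. Let $F^0$ be block diagonal, with $F^0_{00}=\operatorname{diag}(-\frac12,-\frac16)$ and $F^0_{jj}=-\frac12(I+\beta_jw_j^\top)$ for $j\ge1$. Put $F=F^0+\sigma J-\frac12\sigma^2\Lambda^2$, as in (5).

**Game.** The state is $x=(y,z,h)\in\mathcal W\times\mathbb R\times\mathbb R$, so $n=3L+9$. With $e_z,e_h$ the unit vectors of $z,h$, let

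$$b_1=\beta-e_z+e_h,\qquad b_2=e_h,\qquad k_1=w+\kappa e_h,\qquad k_2=e_z+\gamma e_h,$$

$$Ax=(Fy,\,-h-z/6,\,0)+b_1w^\top y+b_2z,\qquad Cx=(\sigma\Lambda y,0,0).$$

With $\lambda=\kappa+\gamma$, the closed loop is

$$dy=(Fy-\kappa\beta h)\,dt+\sigma\Lambda y\,d\omega,\qquad dz=\big((\kappa-1)h-z/6\big)dt,\qquad dh=-\lambda h\,dt. \tag{7}$$

Take $x_0=\beta+e_z$. An invariant subspace containing $x_0$ is closed under the eigenprojections of $C$. It therefore contains $e_z$ and every $\beta_j$, and if it contains $\mathcal W_j$, it contains the range of each $T_{lj}$. By (S), downward induction and Lemma 1, we get $\mathcal V=\{h=0\}$. Thus $d=1$, and the hidden gains are the two numbers $\kappa$ and $\gamma$.

**Constants.** Below, $O_0(\cdot)$ denotes a bound with an absolute constant. Constants in $O(\cdot)$ may depend on the circuit, $H$ and $\delta$, but not on $\sigma$, the hidden gains or the costs.

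These constants are at most exponential in a polynomial of the input length. The matrices $T_{lj},\Pi_j$ have polynomial bit length, and each estimate applies a bounded number of polynomial bounds to such quantities. The only exception is the induction in Step 2 of Lemma 5, which multiplies at most $M$ such factors. We may therefore fix $\sigma=2^p$, with $p$ a fixed polynomial in the input length, so large that all terms $O(1/\sigma)$ are smaller than the margins they are compared with.

**Identities.** For a symmetric matrix $P$ on $\mathcal W$, let $\mathcal Q_{\mathcal W}(P)$ be formed with drift $F$, diffusion $\sigma\Lambda$ and gain $w$. The subspace $\mathcal W_0$ is invariant and free of noise, so the block $\Omega=\mathcal Q_{\mathcal W}(P)_{00}$ satisfies $P_{00}=\Phi(\Omega)$ exactly. Put $Z_j=\Pi_j-P_{jj}$ and, for $j\ge1$,

$$E_j=P_{jj}-\sum_{l<j}T_{lj}^\top P_{ll}T_{lj}=G_j+\sum_{l<j}T_{lj}^\top Z_lT_{lj}-Z_j. \tag{8}$$

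The choice of $F^0$ gives

$$\mathcal Q_j^\infty(P)=E_j-\tfrac12\big(Z_j\beta_jw_j^\top+w_j\beta_j^\top Z_j\big). \tag{9}$$

Finally, define

$$s=\lambda^2-\gamma^2,\qquad q=\begin{bmatrix}1+2\gamma\\1+6\gamma\end{bmatrix},\qquad \bar\kappa=1+\gamma+\frac{3\gamma^2}{2(1-\gamma)}.$$

For $\gamma<1$, the inequality $\kappa<\bar\kappa$ is equivalent to $\gamma(\gamma+2\kappa)>2(\kappa-1)$. Let $\bar s$ be the value of $s$ at $\kappa=\bar\kappa$, and let $\bar\Omega=qq^\top/\bar s$. For $0<\gamma\le2\eta$, we have $\bar s=1+4\gamma+6\gamma^2+O_0(\eta^3)$, and hence

$$\bar\Omega_{11}=1-2\gamma^2+O_0(\eta^3),\quad \bar\Omega_{12}=1+4\gamma+O_0(\eta^2),\quad \bar\Omega_{22}=1+8\gamma+O_0(\eta^2). \tag{10}$$

Consequently, if $\Omega=\bar\Omega+O_0(\eta^3)$ and $\tau=\gamma/\eta$, then

$$2c^2+\big(\Pi_0-\Phi(\Omega)\big)[a/\eta,c/3]=2(c-\tau a)^2+O_0(\eta)(a^2+c^2). \tag{11}$$

**Remark 1.** Equation (11) explains the design. Player 2 will force $\kappa<\bar\kappa$, while player 1 needs $\kappa$ close to $\bar\kappa$. On this curve, the input blocks carry a form that nearly vanishes on the line $c=\tau a$. Each later block turns two such lines into the line $c=f_j(\tau)a$, and blocks $L+1$ and $L+2$ test the sign of the output.

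### 3.5 Solution Set of the Constructed Game

Let $\mathcal W_0$ occupy the first two coordinates. We follow one normalized entry of player 1's state cost:

$$\chi(\theta)=\frac1{4\eta}\Big(\frac{(Q_1)_{12}}{R_{11}}-1\Big).$$

**Lemma 4.** *If $\tau\in(0,\frac12]$ and $f(\tau)\ge1$, then some $\theta\in\Theta_{\mathcal V}$ satisfies $\chi(\theta)=\tau+O_0(\eta)$.*

*Proof.* Let $\gamma=\eta\tau$ and $\max(1,\bar\kappa-\eta^3)<\kappa<\bar\kappa$. All $f_j$ are evaluated at $\tau$.

*Player 1.* Pass to the quotient by $e_z$ and join $h$ to block $0$. The system then has the form (5), and every block of $b_1$ is a unit vector. Let $\Omega=qq^\top/s+\eta^3I$. On the enlarged block $0$, ordered as $(h,\mathcal W_0)$, choose

$$\begin{bmatrix}\kappa&w_0^\top\\ w_0&\Phi(\Omega)\end{bmatrix},\qquad\text{which gives}\qquad \mathcal Q_0^\infty=\begin{bmatrix}s&q^\top\\ q&\Omega\end{bmatrix}\succ0 .$$

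The chosen block is positive definite because its drift is Hurwitz. On the other blocks take $P_{jj}=\Pi_j-Z_j$, where

$$Z_j=\Gamma^{-j}(c-f_ja)^2-\Gamma^j\eta a^2\ \ (1\le j\le L),\qquad Z_{L+1}=a^2,\qquad Z_j=0\ \ (j\ge L+2).$$

Then $Z_j\beta_j=0$, so the input constraint holds and $\mathcal Q_j^\infty=E_j$. We check that every $E_j$ is positive definite.

For $j=1,2$, equation (11) gives $E_j\ge\eta\big(a^2+(c-\tau a)^2+v^2\big)$.

For $3\le j\le L$, put

$$a'=\alpha_1v+\alpha_2a,\qquad d_1=v-f_la,\qquad d_2=c-\alpha_3v-\alpha_4a-f_ma'.$$

By (6), $c-f_ja=d_2+(\alpha_3+\alpha_1f_m)d_1$. Since $5H^4\le\Gamma/4$, the Cauchy–Schwarz inequality gives $(c-f_ja)^2\le\frac\Gamma4(d_1^2+d_2^2)$ and $a'^2\le\frac\Gamma4(a^2+d_1^2)$. Therefore

$$E_j\ge\tfrac34\Gamma^{1-j}(d_1^2+d_2^2)-\Gamma^{j-1}\eta(a^2+a'^2)+\Gamma^j\eta a^2\ge\eta(a^2+d_1^2+d_2^2).$$

With $d_3=v-fa$, the assumption $f\ge1$ gives

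$$E_{L+1}=\Gamma^Ld_3^2+2ad_3+(2f-1-\Gamma^{3L}\eta)a^2\ge\tfrac14(a^2+d_3^2).$$

The last three blocks are positive by (10) and $\gamma\le\eta/2$:

$$E_{L+2}=1,\qquad E_{L+3}=\eta^2+2\gamma^2+O_0(\eta^3),\qquad 100E_{L+4}=18\eta-24\gamma+O_0(\eta^2).$$

By (8), $P_{jj}\succeq E_j$. All margins are uniform in $\tau$, so Lemma 3(b) yields a certificate on the quotient. Lemma 2(b) with $P'=(z+h)^2$ lifts it to the full system. The $\mathcal W_0$ block of the resulting $Q_1$ is $\Omega+O(1/\sigma)$, and (10) gives the stated value of $\chi$.

*Player 2.* On the quotient by $\mathcal W$, in coordinates $(h,z)$,

$$P=\begin{bmatrix}\gamma&1\\1&p\end{bmatrix}\quad\text{gives}\quad\mathcal Q(P)=\begin{bmatrix}\gamma(\gamma+2\kappa)-2(\kappa-1)&\kappa+\frac16-p(\kappa-1)\\ \kappa+\frac16-p(\kappa-1)&p/3-1\end{bmatrix}. \tag{12}$$

This is a certificate for $p=(\kappa+\frac16)/(\kappa-1)>3$. The dynamics on $\mathcal W$ are stable by player 1's certificate. Lemma 2(b), with a Lyapunov function of $y$ alone, lifts $P$ to the full system. Now apply (4). ∎

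**Lemma 5.** *Let $\theta\in\Theta(K)$ for arbitrary hidden gains $(\kappa,\gamma)\in\mathbb R^2$, and put $\tau=\gamma/\eta$. Then $0<\tau<1$, $f(\tau)>-\frac12$ and $\chi(\theta)=\tau+O_0(\sqrt\eta)$.*

*Proof.* *Step 1: constraints from player 2.* Stability gives $\lambda>0$. By Lemma 2(a), the matrix $\mathcal Q(P)$ in (12) is positive definite for some $p$. Its value at $(1,6(\kappa-1))$ is $\ell(2\lambda-\ell)$ with $\ell=\gamma+6(\kappa-1)$. Together with its first entry, this gives

$$\gamma(2\lambda-\gamma)>2(\kappa-1),\qquad 0<\gamma+6(\kappa-1)<2\lambda .$$

If $\gamma\le0$, the first inequality gives $\kappa<1$, which contradicts the second. Hence

$$\gamma>0,\qquad 0<\lambda<\frac{6+5\gamma}4,\qquad \kappa<\bar\kappa\ \text{ if }\gamma<1. \tag{13}$$

*Step 2: a bound on player 1's certificate.* Let $\hat P=P_1/R_{11}$. Pass to the quotient by $e_z$ using Lemma 2(a), and let $P\succ0$ be the $\mathcal W$ block of the quotient certificate. By the input constraint, its $(\mathcal W,h)$ block is $\pi=w-P\beta$ and its $(h,h)$ entry is $\kappa-\pi^\top\beta$. Using (7), the certificate inequality becomes

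$$\begin{bmatrix}\hat s&r^\top\\ r&\mathcal Q_{\mathcal W}(P)\end{bmatrix}\succ0,\qquad \hat s=s-2\gamma\pi^\top\beta,\qquad r=(\gamma I-F^\top)\pi. \tag{14}$$

Put $\rho=1+\|P\|$ and $\mu=1+\gamma$. Lemma 3(a) applies to $\mathcal Q_{\mathcal W}$, which does not involve the hidden gains. It gives

$$\pi_0=w_0+O(\rho/\sigma),\qquad \pi_j=Z_j\beta_j+O(\rho/\sigma)\quad(j\ge1).$$

By (13) and (14), $\|r\|^2\le\hat s\,\|\mathcal Q_{\mathcal W}(P)\|=O(\mu^2\rho+\mu\rho^2)$. On the other hand,

$$r_j=(\gamma+\tfrac12\sigma^2j^2)\pi_j+O(\sigma\rho). \tag{15}$$

Combining these estimates yields

$$Z_j\beta_j=O\Big(\frac{\mu\sqrt\rho}{\mu+\sigma^2}+\frac\rho\sigma\Big),\qquad j\ge1. \tag{16}$$

Let $\varepsilon=\sqrt\rho+\rho/\sigma\geq1$. Then $P_{jj}\beta_j=O(\varepsilon)$, so the three scalar blocks of $P$ are $O(\varepsilon)$. By (8), (9) and Lemma 3(a),

$$T_{lj}^\top P_{ll}T_{lj}\preceq P_{jj}+O(\varepsilon)I .$$

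Since $P\succ0$, property (S) and downward induction give $P_{ll}=O(\varepsilon)$ for all $l$. Thus $\rho\le1+\operatorname{tr}P=O(\sqrt\rho+\rho/\sigma)$, which implies $\rho=O(1)$.

In particular, $r_0=q+O(\mu/\sigma)$ and $\hat s=s+O(\mu/\sigma)$. For $\Omega=\mathcal Q_{\mathcal W}(P)_{00}$, inequality (14) therefore gives

$$s\,\Omega\succeq qq^\top-O(\mu^2/\sigma)I. \tag{17}$$

*Step 3: exclusion of very large gains.* Suppose that $\gamma>\sigma$. By (13), both $s/\gamma^2$ and $\hat s/\gamma^2$ are at most $\frac9{16}+O(1/\sigma)$. Then (17) gives $\Omega_{22}\ge64-O(1/\sigma)$, so $\Phi(\Omega)_{22}\ge300-O(1/\sigma)$.

In the last block, $w_M=1.11+0.18\eta<1.2$. Equations (8) and (9) give

$$\mathcal Q_{\mathcal W}(P)_{MM}\le w_M-3-(1+w_M)Z_M+O(1/\sigma).$$

By (15), $|Z_M|\le|r_M|/\gamma+O(1/\sigma)$. Hence (14) gives $Z_M^2\le\frac9{16}\mathcal Q_{\mathcal W}(P)_{MM}+O(1/\sigma)$. Together,

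$$\tfrac{16}9Z_M^2-2.2\,|Z_M|+1.8\le O(1/\sigma).$$

The left side always exceeds $1$. This contradiction proves $\gamma\le\sigma$.

*Step 4: localization.* Now (16), (9) and Lemma 3(a) give

$$Z_j\beta_j=O(1/\sigma),\qquad E_j\succeq-O(1/\sigma)I,\qquad j\ge1. \tag{18}$$

For the last two blocks, this means

$$\Omega_{11}\le1+\eta^2+O(1/\sigma),\qquad \Omega_{22}\le1+6\eta+O(1/\sigma). \tag{19}$$

Since $s\le\lambda^2$ and $\mu\le1+6\gamma$, the last diagonal entry of (17) gives $1+6\gamma\le(1+4\eta)\lambda$. With the bound on $\lambda$ in (13), this implies $\gamma<\frac18$. Then $\kappa<\bar\kappa$, so $\lambda<1+3\gamma$, and the same inequality implies $\gamma\le2\eta$.

Moreover, $s<\bar s$, so (17) yields

$$\Omega\succeq\bar\Omega-\eta^3I. \tag{20}$$

Comparing (10), (19) and (20) gives $8\gamma\le6\eta+O_0(\eta^2)$. Thus $0<\tau<1$.

*Step 5: evaluation of the circuit.* Put $\zeta_j=Z_j[1,f_j(\tau),0]$ for $1\le j\le L$. We claim that $\zeta_j\le\Gamma^j\eta$.

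For $j=1,2$, evaluate (18) at $(1,\tau,0)$. Then (20), monotonicity of $\Phi$ and (11) give $\zeta_j\le O_0(\eta)$. For $j\ge3$, evaluate (18) at $(1,f_j,f_l)$. By (6), the two maps send this vector to $(1,f_l,0)$ and $(\alpha_1f_l+\alpha_2)(1,f_m,0)$. Hence

$$\zeta_j\le\zeta_l+(\alpha_1f_l+\alpha_2)^2\zeta_m+O(1/\sigma)\le5H^4\Gamma^{j-1}\eta+O(1/\sigma)\le\Gamma^j\eta .$$

Applying (18) to block $L+2$, and to block $L+1$ at $(1,f(\tau))$, gives

$$-O(1/\sigma)\le Z_{L+1}[1,0]\le2f(\tau)+\Gamma^{3L}\eta+O(1/\sigma).$$

Therefore $f(\tau)>-\frac12$.

*Step 6: return from the quotient.* The $\mathcal W$ block of $\hat P$ is $P'=P+gg^\top$, where $g=\hat P_{\mathcal Wz}/\hat P_{zz}^{1/2}$. Put $\rho'=1+\|P'\|$, so that $\|g\|^2\le\rho'$. The $(z,z)$, $(\mathcal W,z)$ and $(\mathcal W,\mathcal W)$ blocks of $\mathcal Q(\hat P)\succ0$ are

$$\hat P_{zz}/3,\qquad \hat P_{zz}^{1/2}(I/6-F^\top)g,\qquad \mathcal Q_{\mathcal W}(P').$$

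By Lemma 3(a), $\|(I/6-F^\top)g\|^2=O(\rho')$. As in (15), this gives $g_j=O(\sqrt{\rho'}/\sigma)$, and so $P'_{jj}=P_{jj}+O(\rho'/\sigma^2)$ for $j\ge1$.

Apply Lemma 3(a) and (9) to the last two blocks of $P'$. They show that $\Omega'=\mathcal Q_{\mathcal W}(P')_{00}$ satisfies (19) with errors $O(\rho'/\sigma)$. Thus $\operatorname{tr}P'=O(1+\rho'/\sigma)$, and $\rho'=O(1)$.

By (20) and $P'_{00}\succeq P_{00}$, the matrix $\Phi(\Omega')-\Phi(\bar\Omega-\eta^3I)$ is positive semidefinite. Its diagonal entries are $O_0(\eta^2)$ and $O_0(\eta)$, so its off-diagonal entry is $O_0(\eta^{3/2})$. Hence $\Omega'_{12}=1+4\gamma+O_0(\eta^{3/2})$. Since $k_2$ vanishes on $\mathcal W_0$, equation (2) gives $\Omega'_{12}=(Q_1)_{12}/R_{11}$. ∎

We can now state the main result.

**Theorem 1.** *Given a circuit with output $f$ and rational bound $H$, and a rational $\delta\in(0,1)$, one can compute in polynomial time a rational instance with two players, scalar inputs, $D_1=D_2=0$, $n=3L+9$ states and one unexcited direction, such that:*

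*(a) for every $\tau\in(0,\frac12]$ with $f(\tau)\ge1$, some $\theta\in\Theta_{\mathcal V}$ satisfies $|\chi(\theta)-\tau|\le\delta$;*

*(b) for every $\theta\in\Theta_{\mathcal V}$, some $\tau\in(0,1)$ with $f(\tau)>-\frac12$ satisfies $|\chi(\theta)-\tau|\le\delta$.*

*Proof.* The instance of Section 3.4 is computable in polynomial time. Apply Lemmas 4 and 5, and note that $O_0(\sqrt\eta)\le\delta$ by the choice of $\eta$. ∎

Let $\mathrm T_p$ denote the Chebyshev polynomial of degree $p$.

**Corollary 1.** *For every $n=6\ell+12$ with $\ell\ge4$, there is an instance as in Theorem 1, generated by a Nash equilibrium, in which the consistent values of $(Q_1)_{12}/R_{11}$ form at least $2^{n/6-6}$ connected components. The same lower bound holds for $\Theta_{\mathcal V}$.*

*Proof.* Compute $f=\mathrm T_{2^\ell}$ by the steps $f_j=2f_lf_m-1$, with two copies of each level except the last. Then $L=2\ell+1$, $H=2$ and $|f'|\le4^\ell$ on $[0,1]$. Take $\delta=4^{-\ell}/2$.

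By Theorem 1(b), no point of $[0,1]$ with $f=-1$ is a value of $\chi$. On the other hand, $f=1$ at $\cos(2\pi p/2^\ell)$. This point lies in $(0,\frac12]$ for the at least $2^{\ell-4}$ integers $p\in[2^\ell/6,2^\ell/4)$. By Theorem 1(a), $\chi$ takes a value within $\delta$ of each of these points. Any two of them are separated by a point with $f=-1$ at distance greater than $\delta$ from both.

This proves the first claim, and continuity of $\chi$ proves the second. Since $\Theta_{\mathcal V}\neq\varnothing$, a Nash equilibrium generates the demonstrations. ∎

By Proposition 2(a), the exponent in Corollary 1 is optimal up to a constant factor.

**Corollary 2.** *For rational instances with two players, scalar inputs, $D_1=D_2=0$ and one unexcited direction, the following problems are NP-hard:*

*(a) deciding whether $\Theta_{\mathcal V}\ne\varnothing$;*

*(b) deciding whether some $\theta\in\Theta_{\mathcal V}$ has $(Q_1)_{12}/R_{11}$ below a given rational number, even if the demonstrations are known to come from a Nash equilibrium.*

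*Proof.* Take a 3-SAT formula with $\ell$ variables and $m$ clauses, each on distinct variables. Put $\xi_0=\mathrm T_6(\tau)$ and $\xi_{i+1}=\mathrm T_3(\xi_i)$. The polynomial $\mathrm T_6$ maps $(0,\frac12)$ increasingly onto $(-1,1)$. The polynomial $\mathrm T_3$ maps each of $(-1,-\frac12)$ and $(\frac12,1)$ onto $(-1,1)$. Every assignment of $\xi_0,\dots,\xi_\ell$ to these two intervals is therefore realized by some $\tau\in(0,\frac12)$.

Obtain $p_i$ from $(1+\xi_i)/2$ by applying $p\mapsto3p^2-2p^3$ a total of $r$ times, where $r$ is the least integer with $8m(3/4)^r\le1$. This map preserves $[0,\frac12]$ and $[\frac12,1]$. If $\xi_i$ lies in one of the two intervals, then $p_i$ is within $(3/4)^r$ of $0$ or $1$, respectively.

Let $U$ be the expected number of violated clauses when the variables $i=1,\dots,\ell$ are independently true with probabilities $p_i$. It has a circuit of polynomial size with a bound linear in $m$. If the formula is unsatisfiable, then $U\ge1$ on $[0,1]$. At a point $\tau$ realizing a satisfying assignment, $U\le\frac18$. Theorem 1 with $f=2-8U$ proves (a).

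For (b), take $f=2-8(1-p_0)U$ and $\delta=0.01$. Points with $\xi_0>\frac12$ have $f\ge1$, so $\Theta_{\mathcal V}\neq\varnothing$ for every formula. If the formula is satisfiable, realize a satisfying assignment with $\xi_0<-\frac12$. Then $\tau<\cos(4\pi/9)<0.18$, so $\chi<\frac15$ for some $\theta$. If it is unsatisfiable, then $p_0\le\frac12$ and $f\le-2$ on $[0,\frac14]$, so $\chi>\frac15$ for all $\theta$. ∎

**Remark 2.** These are worst-case results, and the instances contain exponentially large numbers of polynomial bit length. Strong NP-hardness is not claimed. Since $D_i=0$ is a special case of (1), the lower bounds apply to the full model of [6].

**Remark 3.** The proof of Lemma 5 shows that all consistent hidden gains satisfy $|\kappa-1|<2\eta$ and $0<\gamma<\eta$. The same solution set therefore arises if these two gains are measured as $(1,0)$ with tolerance $2\eta$ and all other gains are known exactly.

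## 4 Analytical Example

We illustrate that the product structure is lost together with convexity. Take $\ell=5$ in Corollary 1, so that $f=\mathrm T_{32}$, $n=42$ and $\delta=2^{-11}$. The output equals $1$ at

$$\tau^a=\cos(7\pi/16)\approx0.195,\qquad \tau^b=\cos(3\pi/8)\approx0.383 .$$

Let $\theta^a,\theta^b\in\Theta_{\mathcal V}$ be the costs supplied by Lemma 4. Both reproduce every demonstration exactly. Any continuous path of admissible costs between them passes through $\chi=\cos(13\pi/32)\approx0.290$, where $f=-1$. It therefore leaves $\Theta_{\mathcal V}$.

Now suppose that the mixed pair $(\theta_1^a,\theta_2^b)$ were consistent, with hidden gains $(\kappa,\gamma)$. On $\mathcal V$, the Lyapunov equation for $P_2$ does not involve the hidden gains. Its solution is thus the one constructed for $\theta^b$, with $(z,z)$ entry $p^b>3$ and zero $(z,\mathcal W)$ block. Since $P_2e_h=k_2$, the $(h,z)$ and $(h,h)$ entries of $Q_2^b$ are given by (12) with $p=p^b$.

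The first of these entries forces $\kappa=\kappa^b$. The second, together with $\gamma>0$, forces $\gamma=\eta\tau^b$. Lemma 5 then gives $|\chi(\theta^a)-\tau^b|\le\delta$, which is false. Costs that are consistent for each player separately can thus be inconsistent when combined.

## 5 Conclusion

Persistence of excitation is unnecessary for convexity of the inverse LQ problem with one player, but it is essential with two. A single unexcited direction can destroy the product structure, split the consistent values of one cost weight into exponentially many pieces, and make consistency NP-hard to decide. For scalar inputs, no control-dependent noise, and fixed numbers of players and unexcited directions, the exponential order of growth is optimal. Within this class it is caused by the state-dependent noise, since the deterministic problem has polynomially many components and a polynomial-time consistency test.
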